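\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\prob}{Prob}

\title{Accelerated Gradient Methods for Nonconvex Composite Programming\\ that Exploit the Geometry of the Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghadimi and Lan analyzed the accelerated gradient (AG) method for composite problems that have a bounded domain, an $L$-Lipschitz gradient and lower curvature $\ell$. Later work reduced the dependence on $L$ in their bound to $L^{1/2}$, which is optimal if only the Euclidean radius of the domain is taken into account. We obtain polynomially better bounds from the shape of the domain. We present an AG method whose oracle complexity is controlled by the Gaussian width. On a simplex or an $l_1$ ball of radius $M$, it finds an $\eps$-stationary point with $\tilde O\{(LM/\eps)^{2/5}+(L\ell M^2/\eps^2)^{1/3}(\ell M/\eps)^2\}$ oracle calls. More generally, we determine the complexity when the domain lies in an $l_p$ ball and curvature is measured in the $l_q$ norm, for all $2\le q<\infty$ and $1\le p\le q$. Our lower bounds hold for randomized algorithms. They match the upper bounds up to a constant factor for $p\ge2$, and up to a logarithmic factor for $p<2$.
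\end{abstract}

\section{Introduction}

In 2013, Ghadimi and Lan~\cite{GL} extended Nesterov's accelerated gradient (AG) method~\cite{Nes} to nonconvex composite problems
\begin{equation}\label{prob}
\Phi^*=\min_{x\in\bbr^n}\{\Phi(x):=\Psi(x)+\cX(x)\}.
\end{equation}
Here $\cX$ is a known proper closed convex function with bounded domain. For some $0\le\ell\le L$ and all $x,y\in\bbr^n$, the function $\Psi$ satisfies
\begin{equation}\label{curv}
\|\nabla\Psi(y)-\nabla\Psi(x)\|_*\le L\|y-x\|,\qquad
\Psi(y)\ge\Psi(x)+\langle\nabla\Psi(x),y-x\rangle-\tfrac{\ell}{2}\|y-x\|^2.
\end{equation}
In \cite{GL} the norm is Euclidean, $\Psi=f+h$ with $h$ convex, and $\ell$ is the Lipschitz constant of $\nabla f$.

Let $D$ be the closure of $\dom\cX$, let $x_0\in\dom\cX$, and let $R\ge\|x_0-x^*\|$ for a minimizer $x^*$. If $D$ lies in a ball of radius $M$, the main result on this problem \cite[Theorem 2 and Corollary 2]{GL} gives a gradient mapping of norm at most $\eps$ after
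\begin{equation}\label{GLbound}
O\left\{\left(\frac{LR}{\eps}\right)^{2/3}+\frac{L\ell M^2}{\eps^2}\right\}
\end{equation}
iterations. (Our $\eps$ bounds the norm, whereas that of \cite{GL} bounds its square.) The advantage of \eqref{GLbound} over the projected gradient method is its weaker dependence on $L$ when $\ell\ll L$.

Proximal point schemes with accelerated inner solvers have since weakened this dependence further \cite{CDHS,KMM,LOZ}. Up to logarithms in the first term, the best known dimension-free bound is
\begin{equation}\label{known}
O\left\{\left(\frac{LR}{\eps}\right)^{1/2}+\left(\frac L\ell\right)^{1/2}K\right\},\qquad
K:=\frac{\ell\min\{\Phi(x_0)-\Phi^*,\ \ell R^2\}}{\eps^2}.
\end{equation}
Corresponding lower bounds are given in \cite{CDHSlow} for $\ell=L$, and in \cite{ZG} for general $\ell$ and linear-span methods. In small dimension, cutting planes replace $(L/\ell)^{1/2}$ by $n$ times logarithmic factors~\cite{DDLPY}.

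These bounds treat a simplex like the Euclidean ball that contains it. For convex problems this is now known to be wasteful. Bullins et al.~\cite{BGMM} studied the effect for Lipschitz functions. Loginov et al.~\cite{LGD} showed that $N$ oracle calls minimize a smooth convex function over an $l_1$ ball of radius $M$ with error $O(LM^2\log(2N)\log(2n)/N^3)$. Convex problems that are smooth in an $l_q$ norm are also well understood, both for function values \cite{NN,GN} and for small gradients \cite{DG}. We are not aware of a comparable theory for the nonconvex problem \eqref{prob}, although sparse optimization was one of its original motivations.

This paper makes three contributions. First, we improve \eqref{GLbound} and \eqref{known} in their own Euclidean setting. Let $w=w(D):=\bbe\max_{u\in D}\langle g,u\rangle$, with $g$ standard normal, be the Gaussian width of $D$. We find an $\eps$-stationary point with
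\begin{equation}\label{width}
O\left\{\min\left[\Big(\frac{LR}{\eps}\Big)^{1/2},\Big(\frac{Lw}{\eps}\Big)^{2/5}\right]
+\min\left[\Big(\frac L\ell\Big)^{1/2},\Big(\frac{L\ell w^2}{\eps^2}\Big)^{1/3}\right]K\right\}
\end{equation}
oracle calls. A subset of an $l_1$ ball of radius $M$ has $w\le M\sqrt{2\log 2n}$. On such domains, the power of $L$ in the nonconvex term is $1$ in \eqref{GLbound}, $1/2$ in \eqref{known}, and $1/3$ in \eqref{width}.

Second, we allow the norm in \eqref{curv} to be any $l_q$ norm with $2\le q<\infty$. If $D$ lies in an $l_p$ ball of radius $M$ with $1\le p\le q$, our bound is
\begin{equation}\label{main}
O\left\{\min\left[\Big(\frac{LR}{\eps}\Big)^{\frac q{q+2}},\Big(\frac{LH}{\eps}\Big)^{\frac{pq}{pq+p+q}}\right]
+\min\left[\Big(\frac L\ell\Big)^{\frac q{q+2}},\Big(\frac{L\ell H^2}{\eps^2}\Big)^{\frac p{p+2}}\right]K\right\},
\end{equation}
where $H$ is of order $M(\log 2n)^{\max\{1/p-1/2,\,0\}}$. For $q>2$, adding $O(\ell)\|\cdot\|^2$ to $\Psi$ need not produce a convex function, so the usual proximal point argument is unavailable. We give a reduction that works with nonconvex subproblems and loses no logarithmic factor.

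Third, we prove that \eqref{main}, with $H=M$ and $K=(\ell R/\eps)^2$, is a lower bound for all randomized algorithms. The usual hard instances move along a new coordinate for each of the $K$ stages, so only about $\ell M/\eps$ stages fit in an $l_1$ ball. Our instance reuses its coordinates and poses an independent convex problem at each stage.

The closest earlier result is that of \cite{LGD}. For $p=1$, $q=2$ and an indicator function $\cX$, the exponent $1/3$ is what one would expect from running their method inside a proximal point loop. Our upper bound covers every domain, every $\cX$ and the whole range of $(p,q)$, and in the convex case it removes their factor $\log(2N)$. Our lower bound shows that the cost of the convex subproblems cannot be shared among the stages. The sources of individual techniques are given where we use them.

Section~\ref{sec_alg} develops the method and proves \eqref{width} and \eqref{main}. Section~\ref{sec_low} contains the lower bounds, and Section~\ref{sec_end} lists some questions that remain.

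\paragraph{Notation and oracle model.}
We fix $q\in[2,\infty)$ and write $\|\cdot\|=\|\cdot\|_q$. Its dual norm is $\|\cdot\|_*$, and $B(c,r)$, $\dist$ and $\diam$ refer to $\|\cdot\|$. The Euclidean norm is $|\cdot|$. A point $x$ is \emph{$\eps$-stationary} if $\|\nabla\Psi(x)+\zeta\|_*\le\eps$ for some $\zeta\in\partial\cX(x)$. For $q=2$, nonexpansiveness of the proximal map then bounds the gradient mapping of \cite{GL} by $\eps$, for every stepsize.

An oracle call returns $\Psi(x)$ and $\nabla\Psi(x)$. As in \cite{NY,LGD}, only oracle calls are counted, and computations with $\cX$ are free. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants in Section~\ref{sec_alg}, and constants that depend only on $q$ in Section~\ref{sec_low}.

\section{The accelerated gradient algorithm with level sets}\label{sec_alg}

The AG method evaluates the gradient at a convex combination of its current solution and an auxiliary search point. Subsection~\ref{sec_sel} chooses this search point according to the shape of $D$. Subsection~\ref{sec_val} uses it to decrease function values, and Subsection~\ref{sec_stat} to find stationary points.

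\subsection{Selection of search points}\label{sec_sel}

A \emph{selector} on a compact convex set $Q$ assigns a point $z(C)\in C$ to each nonempty compact convex $C\subseteq Q$. A \emph{$\tau$-chain} of length $m$ is a sequence $C_0\supseteq\dots\supseteq C_m$ of such sets with $\dist(z(C_{i-1}),C_i)>\tau$ for all $i$. Let $m(Q,\tau)$ be the least $m$ for which some selector has no $\tau$-chain longer than $m$.

Selectors of this kind appear in nested convex body chasing, where the Steiner point is analyzed through the mean width \cite{BKLLS}. In part b) below we use a variant of the Wills functional instead.

\begin{lemma}\label{lem_sel}
Let $\tau>0$.
\begin{itemize}
\item[a)] If $Q$ lies in an $l_p$ ball of radius $M$ and $2\le p\le q$, then $m(Q,\tau)\le(2M/\tau)^p$.
\item[b)] If each point of $Q$ is within Euclidean distance $\rho$ of a compact convex set $A$, then $m(Q,\tau)\lesssim w(A)/\tau+\rho^2/\tau^2$.
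\item[c)] If $Q$ lies in an $l_p$ ball of radius $M$ and $1\le p<2$, then $m(Q,\tau)\lesssim(M/\tau)^p(\log2n)^{1-p/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
In a) and c) we may center the ball at the origin.

a) Let $z(C)$ minimize $\|u\|_p$ over $C$, and let $z,z'$ be consecutive selections along a chain. Then $\|z-z'\|_p\ge\|z-z'\|>\tau$ and $\|(z+z')/2\|_p\ge\|z\|_p$. Clarkson's inequality
\[
\|(z+z')/2\|_p^p+\|(z-z')/2\|_p^p\le(\|z\|_p^p+\|z'\|_p^p)/2
\]
gives $\|z'\|_p^p\ge\|z\|_p^p+2(\tau/2)^p$. Since these values lie in $[0,M^p]$, a) follows.

b) By scaling, assume $\tau=2$. For $C\subseteq Q$ define
\[
\varphi_C(x)=\min_{a\in A,\,u\in C}\tfrac12\big(|x-a|^2+|u-a|^2\big),\qquad
Z(C)=(2\pi)^{-n/2}\int e^{-\varphi_C(x)}dx.
\]
McMullen's inequality for the Wills functional \cite{McM,Vit} states that
\[
(2\pi)^{-n/2}\int\exp\big(-\tfrac12\min_{a\in A}|x-a|^2\big)dx\le e^{w(A)}.
\]
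This bounds $Z(C)$ from above. Fixing one pair $(a,u)$ with $|u-a|\le\rho$ bounds it from below, and so
\begin{equation}\label{Zrange}
e^{-\rho^2/2}\le Z(C)\le e^{w(A)}.
\end{equation}
Let $(a,u)=(a(x),u(x))$ be the unique minimizer in $\varphi_C(x)$. By its optimality, every $(a',u')\in A\times C$ satisfies
\begin{equation}\label{growth}
\tfrac12\big(|x-a'|^2+|u'-a'|^2\big)-\varphi_C(x)
\ge\tfrac12|a'-a|^2+\tfrac12|(u'-u)-(a'-a)|^2\ge\tfrac14|u'-u|^2.
\end{equation}
Let $x$ be random with density proportional to $e^{-\varphi_C}$, and select $z=z(C):=\bbe\,u(x)\in C$.

Suppose that $C'\subseteq C$ and $\dist(z,C')>2$. As $|\cdot|\ge\|\cdot\|$, there is a vector $v$ with $|v|=1$ and $\langle v,u'-z\rangle\le-2$ for all $u'\in C'$. Put $Y=\langle v,u(x)-z\rangle$, so that $\bbe Y=0$. By \eqref{growth}, $\varphi_{C'}\ge\varphi_C$ everywhere, and $\varphi_{C'}\ge\varphi_C+1/4$ where $Y\ge-1$. Therefore
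\begin{equation}\label{Zdrop}
Z(C')/Z(C)\le1-(1-e^{-1/4})\prob\{Y\ge-1\}.
\end{equation}

To bound this probability, we compare the law of $Y$ with a log-concave one. The function
\[
G(x,t)=\min_{a'\in A,\,u'\in C}\tfrac12\big(|x-a'|^2+|u'-a'|^2+(t-\langle v,u'-z\rangle)^2\big)
\]
is jointly convex. By \eqref{growth} and the inequality $k^2/4+(s-k)^2/2\ge s^2/6$,
\[
(t-Y)^2/6\le G(x,t)-\varphi_C(x)\le(t-Y)^2/2.
\]
By Pr\'ekopa's theorem \cite{Pre}, the function $\nu(t)=\int e^{-G(x,t)}dx\big/\big(\sqrt{2\pi}\int e^{-\varphi_C}\big)$ is log-concave. Let $\xi$ be an independent standard normal variable. The last display shows that $\nu$ is at least the density of $Y+\xi$, and at most $\sqrt3$ times the density of $Y+\sqrt3\xi$. In particular $\int\nu\ge1$.

For a log-concave probability law on $\bbr$, the second moment is at most a constant times the square of the first absolute moment \cite{Bor}. Hence
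\[
\bbe Y^2\le\int t^2\nu(t)dt\lesssim\Big(\int|t|\nu(t)dt\Big)^2\lesssim(\bbe|Y|+1)^2.
\]
If $\bbe|Y|\le1$, then $\prob\{Y<-1\}\le\bbe|Y|/2\le1/2$. Otherwise, the Cauchy--Schwarz inequality gives $\prob\{Y>0\}\ge(\bbe|Y|/2)^2/\bbe Y^2\gtrsim1$. By \eqref{Zdrop}, each step of a chain thus lowers $\log Z$ by an absolute constant, and b) follows from \eqref{Zrange}.

c) Let $\|u\|_p\le M$ and $s>0$. The entries of $u$ that exceed $s$ in absolute value have $l_1$ norm at most $M^ps^{1-p}$. The others have squared Euclidean norm at most $M^ps^{2-p}$. Apply b) with the $l_1$ ball $A$ of radius $M^ps^{1-p}$, whose width is at most $M^ps^{1-p}\sqrt{2\log2n}$, and take $s=\tau\sqrt{\log2n}$.
\end{proof}

From now on the domain enters only through the following condition.

\begin{assumption}\label{ass}
There are $p\in[1,q]$ and $H>0$ such that $m(D,\tau)\le(H/\tau)^p$ for all $\tau>0$.
\end{assumption}

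By Lemma~\ref{lem_sel}, every bounded domain satisfies this with $p=1$ and $H=O(w(D))$. A subset of an $l_p$ ball satisfies it with the value of $H$ given after \eqref{main}. Chains of the form $D\supseteq\{u\}$ show that $\diam D\le2H$, so the condition $R\le2H$ used below is no restriction.

\subsection{Minimization of function values}\label{sec_val}

Given a center $c\in\dom\cX$, a radius $r>0$ and a slope $\beta\ge0$, let
\[
F(u)=\Phi(u)+\beta\|u-c\|\quad\text{for }u\in B(c,r),\qquad F(u)=+\infty\quad\text{otherwise}.
\]
For a tolerance $\delta>0$, set
\begin{equation}\label{defT}
T=T(r,\delta):=\left\lceil\min\left\{\Big(\frac{2Lr^2}{\delta}\Big)^{\frac q{q+2}},\Big(\frac{LH^2}{\delta}\Big)^{\frac p{p+2}}\right\}\right\rceil,\qquad
\alpha=\frac1T,\qquad\tau=\sqrt{\frac{2T\delta}{L}}.
\end{equation}
These values give $\min\{(2r/\tau)^q,(H/\tau)^p\}\le T$. By Lemma~\ref{lem_sel}.a) and Assumption~\ref{ass}, we can therefore fix a selector on $D\cap B(c,r)$ with no $\tau$-chain longer than $T$.

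\begin{algorithm}[H]
\caption{The AG procedure with level sets, $\mathrm{AG}(c,r,\beta,\delta;y)$}\label{alg1}
\begin{algorithmic}
\STATE Input: $c,r,\beta,\delta$ and a starting point $y\in\dom F$.
\STATE 0. Set $C=D\cap B(c,r)$.
\STATE 1. Set $z=z(C)$ and $x=(1-\alpha)y+\alpha z$. Call the oracle at $x$ and $y$, and form
\[
F_x(u)=F(u)-\Psi(u)+\Psi(x)+\langle\nabla\Psi(x),u-x\rangle,\qquad
\cL=\{u:F_x(u)\le F(y)-3\delta\}.
\]
\STATE 2. If some $v\in\cL$ has $\|v-z\|\le\tau$, set $y\leftarrow(1-\alpha)y+\alpha v$. Otherwise set $C\leftarrow C\cap\cL$.
\STATE 3. If $C=\emptyset$, return $y$. Otherwise go to step 1.
\end{algorithmic}
\end{algorithm}

The model $F_x$ is a known closed convex function, even when $F$ is nonconvex. The update of $y$ is that of the accelerated level methods of Lan~\cite{Lan}. Here it is taken only if the level set is close to $z$, and the selector limits how often this fails.

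\begin{lemma}\label{lem_AG}
If $\delta\ge2\ell r^2$, then $y^+=\mathrm{AG}(c,r,\beta,\delta;y)$ satisfies $F(y^+)\le\min\{F(y),\,\min F+4\delta\}$. The number of oracle calls is
\[
\lesssim T(r,\delta)\Big(1+\frac{F(y)-F(y^+)}{\delta}\Big).
\]
\end{lemma}

\begin{proof}
The points $x,y,z$ stay in $B(c,r)$. By \eqref{curv},
\begin{equation}\label{model}
F(u)-\tfrac L2\|u-x\|^2\le F_x(u)\le F(u)+\tfrac\ell2\|u-x\|^2.
\end{equation}
In particular $F_x\le F+\delta$. Since $y-x=\alpha(y-z)$, we also have $F_x(y)\le F(y)+\alpha^2\delta$.

If step 2 replaces $y$ by $y'=(1-\alpha)y+\alpha v$, then $\|y'-x\|\le\alpha\tau$. Hence
\begin{align*}
F(y')&\le(1-\alpha)F_x(y)+\alpha F_x(v)+\tfrac L2\alpha^2\tau^2\\
&\le F(y)+\alpha^2\delta-3\alpha\delta+\alpha\delta\ \le\ F(y)-\delta/T.
\end{align*}
This bounds the number of such steps. The successive nonempty sets $C$ form a $\tau$-chain, so there are at most $T+1$ steps of the other kind.

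At termination, each $u\in\dom F$ lies outside one of the sets $\cL$. For the points $x,y$ of that iteration, $F(u)\ge F_x(u)-\delta>F(y)-4\delta\ge F(y^+)-4\delta$.
\end{proof}

\begin{theorem}\label{thm_val}
Let Assumption~\ref{ass} hold, let $R\le2H$, and let $\delta>0$ satisfy $2\ell R^2\le\delta\le2LR^2$. A point $y$ with $\Phi(y)-\Phi^*\le4\delta$ can be found with
\[
\lesssim\min\big\{(LR^2/\delta)^{\frac q{q+2}},\ (LH^2/\delta)^{\frac p{p+2}}\big\}
\]
oracle calls.
\end{theorem}

\begin{proof}
Take $c=x_0$, $r=R$ and $\beta=0$, so that $\min F=\Phi^*$. Start from a minimizer $y$ of $F_{x_0}$. By \eqref{model}, $\Phi(y)-\Phi^*\le LR^2$. Let $I\ge0$ be the least integer with $2^I\delta\ge LR^2$, and set $y\leftarrow\mathrm{AG}(x_0,R,0,2^i\delta;y)$ for $i=I,\dots,0$.

By Lemma~\ref{lem_AG}, run $i$ starts with gap at most $8\cdot2^i\delta$, ends with gap at most $4\cdot2^i\delta$, and makes $O(T(R,2^i\delta))$ calls. Since $2^i\delta\le2LR^2\le8LH^2$, the ceiling in \eqref{defT} changes only constants. Both exponents are at least $1/3$, so the costs sum to a constant multiple of the one for $i=0$.
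\end{proof}

For $\ell=0$ and $p=1$, Theorem~\ref{thm_val} gives the error $O(Lw(D)^2/N^3)$ after $N$ calls, for an arbitrary convex term $\cX$.

\subsection{Computation of stationary points}\label{sec_stat}

The cost of Algorithm~\ref{alg1} at radius $r$ and tolerance $\eps r$ is governed by
\[
\cT(r):=\min\left\{\Big(\frac{Lr}{\eps}\Big)^{\frac q{q+2}},\Big(\frac{LH^2}{\eps r}\Big)^{\frac p{p+2}}\right\}.
\]
The first term increases with $r$ and the second decreases. They cross at the value $(LH/\eps)^{pq/(pq+p+q)}$. Hence, if $r_*$ maximizes $\cT$ over $(0,R]$, then
\begin{gather}
\cT_*:=\cT(r_*)=\min\big\{(LR/\eps)^{\frac q{q+2}},\ (LH/\eps)^{\frac{pq}{pq+p+q}}\big\},\nonumber\\
\cT(r)\le\cT_*\min\{r/r_*,\,r_*/r\}^{1/3}\qquad(0<r\le R).\label{peak}
\end{gather}
In this notation \eqref{main} reads $O(\cT_*+\cT(\eps/\ell)K)$, where the second term is zero if $\ell=0$.

For $j\ge0$, define
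\begin{gather*}
r_j=\frac{2^{-j}\min\{R,\eps/\ell\}}{8000},\qquad
\omega_j=\max\Big\{2^{-j},\ \min\{r_j/r_*,\,r_*/r_j\}^{1/6}\Big\},\\
\delta_j=\frac{\omega_j\eps r_j}{1000},\qquad
\beta_j=\sum_{i<j}\frac{10\delta_i}{r_i}.
\end{gather*}
Let $J\ge0$ be the least integer with $Lr_J\le\eps/2$.

\begin{algorithm}[H]
\caption{The AG method for stationary points}\label{alg2}
\begin{algorithmic}
\STATE 0. Compute $y$ by Theorem~\ref{thm_val} with $\delta=\max\{2\ell R^2,\eps R\}$. If $\Phi(x_0)<\Phi(y)$, set $y=x_0$.
\STATE 1. Compute $y^+=\mathrm{AG}(y,r_0,0,\delta_0;y)$. If $\Phi(y^+)\le\Phi(y)-\delta_0$, set $y\leftarrow y^+$ and repeat this step. Otherwise set $y_0=y$.
\STATE 2. For $j=0,\dots,J-1$, set $y_{j+1}=\mathrm{AG}(y_j,r_j,\beta_{j+1},\delta_{j+1};y_j)$.
\STATE 3. Return a minimizer $\bar x$ of $\langle\nabla\Psi(y_J),u\rangle+\cX(u)+\frac\eps2\|u-y_J\|$ over $B(y_J,r_J)$.
\end{algorithmic}
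\end{algorithm}

Step 2 follows the proof of Ekeland's variational principle \cite{Eke}. It plays the role of the recursive quadratic regularization in \cite{AZ,LOZ}, but it needs only the triangle inequality. The weights $\omega_j$ allow the largest relative errors near $r_*$, where the subproblems are most expensive.

\begin{theorem}\label{thm_main}
Let \eqref{curv} and Assumption~\ref{ass} hold, and let $\eps/L\le R\le2H$. Algorithm~\ref{alg2} returns an $\eps$-stationary point after $O(\cT_*+\cT(\eps/\ell)K)$ oracle calls.
\end{theorem}

\begin{proof}
We have $\omega_j\le1$, $\omega_{j+1}\ge\omega_j/2$ and $\sum_j\omega_j\le2+2/(1-2^{-1/6})<21$. Thus $\beta_J\le0.21\eps$ and $\delta_j\le4\delta_{j+1}$. Moreover,
\[
\delta_0\ge2\ell r_0^2,\qquad\delta_{j+1}\ge\frac{\eps r_j^2}{4000r_0}\ge2\ell r_j^2,
\]
so Lemma~\ref{lem_AG} applies to every run.

We prove by induction that
\begin{equation}\label{inv}
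\Phi(u)+\beta_j\|u-y_j\|\ge\Phi(y_j)-5\delta_j\qquad\forall u\in B(y_j,r_j).
\end{equation}
For $j=0$ this follows from Lemma~\ref{lem_AG} and the test in step 1. Assume it for some $j<J$, and let $F$ be the objective of the next run. Since $F(y_{j+1})\le F(y_j)=\Phi(y_j)$, taking $u=y_{j+1}$ in \eqref{inv} gives
\[
(\beta_{j+1}-\beta_j)\|y_{j+1}-y_j\|\le5\delta_j,\qquad\text{that is,}\qquad\|y_{j+1}-y_j\|\le r_j/2.
\]
Every $u\in B(y_{j+1},r_{j+1})$ therefore lies in $B(y_j,r_j)$, and
\[
\Phi(u)+\beta_{j+1}\|u-y_{j+1}\|\ge F(u)-\beta_{j+1}\|y_{j+1}-y_j\|\ge\Phi(y_{j+1})-4\delta_{j+1}.
\]
This completes the induction.

Let $d=\|\bar x-y_J\|$. Comparing $\bar x$ with $y_J$ in step 3 gives
\[
\Phi(\bar x)\le\Phi(y_J)-\eps d/2+Ld^2/2\le\Phi(y_J)-\eps d/4.
\]
With \eqref{inv}, this yields $0.04\,\eps d\le5\delta_J\le0.005\,\eps r_J$. So $d<r_J$, and the ball constraint is inactive. Consequently $\|\nabla\Psi(y_J)+\zeta\|_*\le\eps/2$ for some $\zeta\in\partial\cX(\bar x)$. Since $Ld\le\eps/2$, the point $\bar x$ is $\eps$-stationary.

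It remains to count the calls. Note that $\cT_*\ge\cT(R)\gtrsim(LR/\eps)^{1/3}\gtrsim J+1$.

Step 0 costs $O(\cT(R))$ and leaves a gap $\Delta\le\min\{\Phi(x_0)-\Phi^*,\,4\max\{2\ell R^2,\eps R\}\}$.

Each run in step 1, except the last, lowers $\Phi$ by at least $\delta_0$. Thus step 1 costs $O(T(r_0,\delta_0)(1+\Delta/\delta_0))$. If $\ell R\le\eps$, then $\Delta/\delta_0\lesssim1$ and the cost is $O(\cT(R))$. If $\ell R>\eps$, then $\Delta/\delta_0\lesssim K$ and $1\lesssim\cT(\eps/\ell)\le\cT_*$, so the cost is $O(\cT_*+\cT(\eps/\ell)K)$.

By \eqref{inv}, run $j$ of step 2 lowers its objective by at most $5\delta_j\le20\delta_{j+1}$. By \eqref{peak}, its cost is therefore
\[
\lesssim T(r_j,\delta_{j+1})\lesssim1+\cT(r_j)/\omega_j\le1+\cT_*\min\{r_j/r_*,\,r_*/r_j\}^{1/6}.
\]
These costs sum to $O(J+\cT_*)=O(\cT_*)$.
\end{proof}

Combining Theorem~\ref{thm_main} with Lemma~\ref{lem_sel} gives the bounds announced in the introduction.

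\begin{corollary}\label{cor}
Let \eqref{curv} hold, and let $\eps/L\le R\le\diam D$.
\begin{itemize}
\item[a)] If $q=2$, an $\eps$-stationary point can be found within the bound \eqref{width}.
\item[b)] If $D$ lies in an $l_p$ ball of radius $M$ with $1\le p\le q$, one can be found within the bound \eqref{main}.
\end{itemize}
\end{corollary}

The bound \eqref{width} is never worse than \eqref{known}. On an $l_1$ ball, its nonconvex term is smaller as soon as $L/\ell\gg(\ell M/\eps)^4\log^22n$. This is the case of a small nonconvex component, which is also where \eqref{GLbound} gains most over projected gradient. For $q>2$, the nonconvex term of \eqref{main} improves the steepest descent bound $O(L[\Phi(x_0)-\Phi^*]/\eps^2)$ by at least the factor $(L/\ell)^{2/(q+2)}$, at every accuracy.

The stepsizes in \cite{GL} do not depend on $\ell$, and our method can also be run without it. With $K$ replaced by $(\ell R/\eps)^2$, the bound of Theorem~\ref{thm_main} is continuous and nondecreasing in $\ell$. For $N=1,2,4,\dots$, run Algorithm~\ref{alg2} with the largest $\ell'\in[0,L]$ whose bound is at most $N$, if there is one. Abort the run after $N$ calls, and test any output with one more call. Once $N$ reaches the bound for the true $\ell$, we have $\ell'\ge\ell$ and the run succeeds. The total cost grows by only a constant factor.

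\section{Lower complexity bounds}\label{sec_low}

This section shows that all exponents in \eqref{main} are optimal. Algorithms may be randomized and may query any point of $\bbr^n$.

\begin{theorem}\label{thm_low}
There is a constant $c_0$, depending only on $q$, with the following property. Let $1\le p\le q$, $0\le\ell\le L$, $c_0\eps/L\le R\le2M$ and $n\ge c_0(LR/\eps)^5$. Define $\cT$ and $\cT_*$ with $H=M$. Then there is a polytope $D$ with
\[
x_0=0\in D\subseteq\{x:\|x\|_p\le M,\ \|x\|\le R\}
\]
such that the following holds when $\cX$ is its indicator function. If an algorithm makes at most $N$ oracle calls and returns an $\eps$-stationary point with probability at least $1/2$ for every $\Psi$ satisfying \eqref{curv}, then
\[
N\gtrsim\cT_*+\cT(\eps/\ell)\,(\ell R/\eps)^2.
\]
\end{theorem}

Subsection~\ref{sec_cvx} proves the first term and Subsection~\ref{sec_ncvx} the second. In both we draw $\Psi$ at random, so it suffices to treat deterministic algorithms. We use that an $\eps$-stationary point $x$ satisfies $\langle\nabla\Psi(x),h\rangle\ge-\eps\|h\|$ for every feasible direction $h$.

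\subsection{Minimization of convex functions}\label{sec_cvx}

As in \cite{NY,GN}, we hide signs in a maximum of affine functions and smooth that maximum locally. Fix an integer $T\ge1$, put $\eta=1/T$, and for a vector $v$ of any length let
\[
S(v)=\max\Big\{\langle\pi,v\rangle-\tfrac\eta2\|\pi\|_*^2:\ \pi\ge0,\ \textstyle\sum_i\pi_i=1\Big\}.
\]
The function $\frac12\|\cdot\|_*^2$ is $1/(q-1)$-strongly convex with respect to $\|\cdot\|_*$ \cite{BCL}. So $S$ is convex, its gradient is the maximizer $\pi$, and this gradient is $(q-1)T$-Lipschitz. Adding a number to all entries adds it to $S$.

Call entry $i$ \emph{active} if $\pi_i>0$. On the simplex, the $i$th partial derivative of $\frac12\|\pi\|_*^2$ lies in $[0,1]$, and it is positive if $\pi_i>0$. The optimality conditions therefore give
\begin{equation}\label{active}
i\text{ is active}\quad\Longrightarrow\quad v_i>\max_kv_k-\eta.
\end{equation}
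Deleting inactive entries changes neither $S(v)$ nor the remaining weights.

A \emph{gate} consists of $T$ independent pairs $(\sigma_i,b_i)$, each uniform on $\{\pm1\}\times[0,1]$. Its values at $y\in\bbr^T$ are $V_i=\sigma_iy_i+b_i$. The random offsets $b_i$ keep an algorithm from making many unknown entries active at once.

To make this precise, we disclose pairs through a procedure called a \emph{probe} at $y$. The probe visits the intervals $[k\eta,(k+1)\eta)$ in decreasing order of the integer $k$, starting above all possible values. For each interval it tests the undisclosed pairs one at a time, asking whether $V_i$ lies in that interval.
\begin{itemize}
\item A positive answer is a \emph{hit}, and the pair is disclosed.
\item A pair is also disclosed once its negative answers, over all probes so far, exclude a set of prior probability at least $1/2$.
\item If there is no hit in the intervals $k\ge0$, the probe stops. If the first hit is in interval $k\ge0$, the probe stops after completing interval $k-1$.
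\end{itemize}

\begin{lemma}\label{lem_probe}
\begin{itemize}
\item[a)] After a probe without a hit, the whole gate is disclosed. After a probe with a hit, some disclosed value is nonnegative and exceeds all undisclosed values by more than $\eta$.
\item[b)] Suppose that independent gates are accessed only through adaptively chosen probes, in $N$ rounds, and that each round contains at most one probe with a hit. Then the expected number of disclosed pairs is at most $15N$.
\end{itemize}
\end{lemma}

\begin{proof}
The event $V_i\ge0$ has prior probability at least $1/2$, which gives the first claim in a). The second follows from the stopping rule.

Given the past, an undisclosed pair is uniform on a set of prior probability more than $1/2$. A test concerns a set of prior probability at most $\eta$, so it is a hit with conditional probability at most $2\eta$. At most $2T$ tests follow the first hit of a probe. The expected number of hits is therefore at most $5N$.

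The conditional probability of a hit is also at least the prior probability of the newly tested set. For a pair disclosed without a hit, these prior probabilities sum to at least $1/2$. Hence the expected number of such pairs is at most twice the expected number of hits.
\end{proof}

\begin{proposition}\label{prop_cvx}
Under the hypotheses of Theorem~\ref{thm_low}, there is a domain for which $N\gtrsim\cT_*$, even if $\Psi$ is known to be convex.
\end{proposition}

\begin{proof}
Take one gate, and let $\Psi(y)=S(-1,V_1,\dots,V_T)$, $D=[-3,3]^T$ and $\eps_0=T^{-1/q}/2$. By \eqref{active}, an active $V_i$ has $\sigma_iy_i>-3$. So the direction $h$ with $h_i=-\sigma_i$ for active $V_i$, and $h_i=0$ otherwise, is feasible. If the entry $-1$ is inactive, then $\langle\nabla\Psi,h\rangle=-1$ and $\|h\|\le T^{1/q}$. Thus the entry $-1$ is active at every $\eps_0$-stationary point, and all $V_i$ are negative there.

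Probe the gate at each query and at the output. By Lemma~\ref{lem_probe}.a) and \eqref{active}, the disclosed pairs determine each oracle answer. A successful output has no hit, and so discloses the whole gate. By Lemma~\ref{lem_probe}.b), this has probability at most $15(N+1)/T$. Hence $N\ge T/30-1$.

Replacing $\Psi$ by $A\Psi(\cdot/B)$ and $D$ by $BD$ multiplies gradients by $A/B$ and curvatures by $A/B^2$. Choose $A/B=\eps/\eps_0$ and $A/B^2=L/((q-1)T)$, so that $B=2(q-1)T^{1+1/q}\eps/L$. The domain is admissible if $3T^{1/q}B\le R$ and $3T^{1/p}B\le M$. These conditions allow $T\gtrsim\cT_*$, and also $T\ge60$ if $c_0$ is large. Unused coordinates are fixed to zero in $D$.
\end{proof}

\subsection{Minimization of nonconvex functions}\label{sec_ncvx}

We build a function whose descent path visits the $2^J$ leaves of a binary tree in order, while staying in an $l_1$ ball of radius $O(2^{J/2})$. We then place a gate at each leaf. Hidden descent paths also underlie the fixed-dimensional lower bounds of \cite{BM,Fixed}, which do not separate $\ell$ from $L$.

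\paragraph{The tree.}
Fix integers $J,T\ge1$, and put
\[
d=20\cdot4^JT,\qquad\theta=\tfrac1{300},\qquad\lambda_j=2^{j/2+\min\{j,J-j\}/6},\qquad\varrho_j=\theta\,2^{5j/6}\qquad(0\le j\le J).
\]
Then $2^{j/2}\le\lambda_j\le2^{2j/3}$ and $\sum_j\lambda_j\le5\cdot2^{J/2}$. Level $j$ has a variable $z_j\in\bbr^d$, whose feasible set $Z_j$ is the $l_1$ ball of radius $\lambda_j$.

Take a complete binary tree with leaves at level $0$ and root at level $J$. Each node $v$ has an independent \emph{secret} $u_v$, uniform on the $d$ coordinate vectors. For a node at level $j$, write $\zeta=z_j/\lambda_j$ and $s_v=12\|\zeta-u_v\|$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\psi(z)=\int_0^{\|z\|}\chi(12t)dt$. This function is $1$-Lipschitz and satisfies $\psi(z)\ge\|z\|-1/12$. The Hessian of $\|\cdot\|$ at $z\ne0$ has norm at most $(q-1)/\|z\|$, so $\psi$ has a bounded Hessian.

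For a leaf $k$, set $E_k=\psi(z_0-u_k)$. Also set $U_0=\psi(z_0)+1$ and $\Gamma_0=2$. For a node $v$ at level $j\ge1$, with left child $v'$ and right child $v''$, write $\chi_i=\chi(s_v-i)$ and define
\begin{align}
\gamma&=\chi_5\cdot\chi(E_{v'}/\varrho_j-1),\nonumber\\
E_v&=\chi_4(E_{v'}+\Gamma_{j-1})+(\chi_1-\chi_4)U_{j-1}+(1-\chi_1)E_{v''}\nonumber\\
&\qquad+\theta\lambda_j\big[(1-\gamma)\psi(\zeta-u_v)+\gamma(\psi(\zeta)+1)\big],\label{defE}\\
U_j&=U_{j-1}+\Gamma_{j-1}+\theta\lambda_j(\psi(\zeta)+1),\qquad\Gamma_j=2\Gamma_{j-1}+2\theta\lambda_j.\nonumber
\end{align}
Thus $E_v$ and $U_j$ are functions of $(z_0,\dots,z_j)$. Let $E$ be the function at the root, with variable $x=(z_0,\dots,z_J)$.

Informally, while $E_{v'}$ is large, the variable $z_j$ is pulled to the origin and $u_v$ is hidden. Once $E_{v'}$ is small, $z_j$ is pulled to $\lambda_ju_v$, where $E_{v''}$ takes over the lower variables.

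The first three terms of \eqref{defE} form a convex combination. Induction gives
\begin{equation}\label{Erange}
\max\{0,U_j-\Gamma_j\}\le E_v\le U_j,\qquad2^{j+1}\le\Gamma_j\le3\cdot2^j.
\end{equation}
In particular, $E_{v'}+\Gamma_{j-1}\ge U_{j-1}\ge E_{v''}$.

Call a feasible point \emph{critical} for $E_v$ if $\langle\nabla_{z_i}E_v,z-z_i\rangle\ge-\frac\theta2\|z-z_i\|$ for all $i\le j$ and all $z\in Z_i$.

\begin{lemma}\label{lem_tree}
\begin{itemize}
\item[a)] The Hessian of $E$ has norm $O(1)$, uniformly in $J$ and $d$.
\item[b)] At every critical point of $E$, the rightmost leaf $k$ has $s_k<1$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Let $A\ge1$ bound the Hessians of $U_{j-1}$ and of all functions at level $j-1$, viewed as bilinear forms for $\|\cdot\|$. Recall that a nonnegative function $G$ with Hessian bounded by $A$ satisfies $\|\nabla G\|_*^2\le2AG$. By \eqref{Erange}, the functions $U_{j-1}-E_{v'}$ and $U_{j-1}-E_{v''}$ therefore have gradients of norm $O(\sqrt{A2^j})$. The $\chi_i$ have gradients $O(1/\lambda_j)$ and Hessians $O(1/\lambda_j^2)$. So the Hessian of the first three terms of \eqref{defE} has norm at most
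\[
A+O\big(\sqrt{A2^j}/\lambda_j+2^j/\lambda_j^2\big).
\]

The last term of \eqref{defE} equals $\theta\lambda_j\psi(\zeta-u_v)+g_1g_2$, where
\[
g_1=\chi(E_{v'}/\varrho_j-1),\qquad g_2=\theta\lambda_j\chi_5\,[\psi(\zeta)+1-\psi(\zeta-u_v)].
\]
The derivatives of $g_1$ vanish unless $E_{v'}\le2\varrho_j$. Hence $g_1$, its gradient and its Hessian are $O(1)$, $O(\sqrt{A/\varrho_j})$ and $O(A/\varrho_j)$. The corresponding bounds for $g_2$ are $O(\lambda_j)$, $O(1)$ and $O(1/\lambda_j)$. The last term thus contributes
\[
O\big(A\lambda_j/\varrho_j+\sqrt{A/\varrho_j}+1/\lambda_j\big)=O(A2^{-j/6}).
\]
The Hessian of $U_j$ is at most $A+O(1/\lambda_j)$. Altogether, level $j$ multiplies the bound by $1+O(2^{-\min\{j,J-j\}/6})$, and the product of these factors is $O(1)$.

b) We show by induction that at a critical point of $E_v$, the rightmost leaf $k$ below $v$ has $s_k<1$, and $E_v\le\theta\sum_{i\le j}\lambda_i/12$. For a leaf, the direction towards $u_k$ gives $\chi(s_k)\le\theta/2$, which implies both claims.

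Now let $j\ge1$. We first check that $\gamma$ vanishes near the critical point. This is clear if $s_v<5$. If $s_v\ge5$, the gradient of $E_v$ in $(z_0,\dots,z_{j-1})$ is $\nabla E_{v'}$ times a factor that is at least $1$. The point is then critical for $E_{v'}$, and induction gives $E_{v'}<\varrho_j$. So again $\gamma=0$ nearby.

Consequently, $E_v$ depends locally on $z_j$ only through $s_v$, and the sum of its first three terms is nondecreasing in $s_v$. If $s_v\ge1$, the derivative of $E_v$ in the unit direction towards $\lambda_ju_v\in Z_j$ is at most $-\theta$, which is impossible. Thus $s_v<1$, and locally $E_v=E_{v''}+\theta\lambda_j\psi(\zeta-u_v)$ with $\psi(\zeta-u_v)\le1/12$. Both claims follow from those for $v''$.
\end{proof}

\paragraph{The gates.}
For each leaf $k$, define weights $\mu_k(x)$ and $\nu_k(x)$ as products over its proper ancestors. An ancestor with $k$ in its left subtree contributes $\chi_4$ to $\mu_k$ and $\chi_3$ to $\nu_k$. An ancestor with $k$ in its right subtree contributes $1-\chi_1$ to $\mu_k$ and $1-\chi_2$ to $\nu_k$.

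At any point at most one $\nu_k$ is positive. The $\mu_k$ have disjoint closed supports, and $\nu_k=1$ wherever $\mu_k>0$. Since $\sum_j1/\lambda_j=O(1)$, all these weights have first and second derivatives of norm $O(1)$. The same is then true of
\[
P=\sum_k\mu_k\,(U_0-E_k)\in[0,2].
\]

Give each leaf an independent gate $(\sigma_{k,i},b_{k,i})_{i\le T}$. For a slope $a\ge T^{1/q}$ and a variable $y\in\bbr^T$, define the \emph{walls}
\[
W_{k,i}=P+\sigma_{k,i}\,ay_i+b_{k,i}+1-12(1-\nu_k),\qquad W_i^\pm=P\pm ay_i-8.
\]
The hard instance is
\begin{equation}\label{hard}
\Psi(x,y)=E(x)+S\big(0,(W_{k,i}),(W_i^\pm)\big),\qquad D=Z_0\times\dots\times Z_J\times[-5/a,5/a]^T.
\end{equation}
If $\nu_k<1/12$, each wall $W_{k,i}$ lies more than $1$ below one of the walls $W_i^\pm$, and so is inactive. Near any point, all gates but one can therefore be deleted.

\begin{lemma}\label{lem_inst}
There are $c_1,\eps_0>0$, depending only on $q$, such that the following hold for \eqref{hard}.
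\begin{itemize}
\item[a)] $\Psi$ satisfies \eqref{curv} with lower curvature $c_1$ and Lipschitz constant $c_1Ta^2$.
\item[b)] If $(x,y)$ is $\eps_0$-stationary, then $x$ is critical for $E$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The function $E$ and all walls have Hessians of norm $O(1)$. Since $S$ is convex and its gradient lies in the simplex, the lower curvature of $\Psi$ is $O(1)$.

Locally there are $3T$ walls, and the vector of their values has Lipschitz constant $O(a+T^{1/q})=O(a)$ in $\|\cdot\|$. As $\nabla S$ is $(q-1)T$-Lipschitz, $\nabla\Psi$ is locally, and hence globally, $O(Ta^2)$-Lipschitz.

b) By \eqref{active}, an active wall exceeds $-1$. Two remaining walls with opposite signs on the same coordinate $y_i$ sum to at most $-2$, so they are not both active. An active wall with sign $\sigma$ has $\sigma ay_i>-5$. Hence $h=-\operatorname{sign}(\nabla_y\Psi)$ is a feasible direction for $y$.

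Let $\varpi$ be the total weight of the walls. Then $\langle\nabla_y\Psi,h\rangle=-a\varpi$ and $\|h\|\le T^{1/q}\le a$, so $\varpi\le\eps_0$. It follows that $\|\nabla_x\Psi-\nabla E\|_*\lesssim\eps_0$, which proves b) for small $\eps_0$.
\end{proof}

\paragraph{What a query reveals.}
If a leaf $k$ lies in the subtree of $v$, let $t_v(k)$ be the number of leaves of that subtree to the right of $k$. Call $k$ \emph{good} if $t_{v'}(k)+1/4>2\varrho_j$ whenever $k$ lies in the subtree of the left child $v'$ of a node at level $j$.

At most $8\varrho_j$ integers $t\ge0$ satisfy $t+1/4\le2\varrho_j$. The fraction of leaves that are not good is therefore at most
\[
\sum_{j\ge1}\frac{8\varrho_j}{2^{j-1}}=16\theta\sum_{j\ge1}2^{-j/6}<\frac12.
\]

Order the nodes so that each node comes after its left subtree and before its right subtree. A node is \emph{ahead} of a leaf $k$ if it equals $k$ or comes after $k$.

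\begin{lemma}\label{lem_hide}
Let $k$ be good, and consider the open set where $s_v>6$ for all $v$ ahead of $k$. On this set, $\mu_{k'}=\nu_{k'}=0$ for all leaves $k'$ after $k$. The other weights, the function $E-\mu_kE_k$ and the function $P+\mu_kE_k$ are given by formulas that involve no secret ahead of $k$.
\end{lemma}

\begin{proof}
If $k'$ comes after $k$, their lowest common ancestor is ahead of $k$ and contributes the factor $0$ to the weights of $k'$. For any other leaf $k'$, each proper ancestor that is ahead of $k$ has $k'$ on its left and contributes the factor $1$. This proves the claims on the weights and on $P$.

We show by induction along the path from $k$ to the root that $E_v\ge t_v(k)+1/4$. For $v=k$ we have $E_k\ge1/2-1/12$. If $k$ is in the right subtree of $v$, then $E_v\ge E_{v''}$. If $k$ is in the left subtree, then $s_v>6$, so $E_v\ge E_{v'}+\Gamma_{j-1}\ge E_{v'}+2^{j-1}$.

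In the latter case, since $k$ is good, $E_{v'}>2\varrho_j$ and hence $\gamma=1$. Thus
\[
E_v=E_{v'}+\Gamma_{j-1}+\theta\lambda_j(\psi(\zeta)+1).
\]
In the former case, neither $v$ nor any node of its left subtree is ahead of $k$. So $E_v-(1-\chi_1)E_{v''}$ involves no secret ahead of $k$. Composing these relations along the path gives the claim on $E$.
\end{proof}

\begin{proposition}\label{prop_ncvx}
An algorithm that makes $N\le2^JT/200$ calls on \eqref{hard} returns an $\eps_0$-stationary point with probability at most $1/4$.
\end{proposition}

\begin{proof}
We simulate the oracle using a pointer $k$, which starts at the first good leaf. The simulator reads all secrets and gates before $k$. At a query $(x,y)$, it probes gate $k$ at $ay$. If there is no hit, the gate is fully disclosed; the pointer then moves to the next good leaf, and the simulator probes again. Once the pointer has passed the last good leaf, the simulator reads the whole instance and answers exactly.

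Suppose that a probe of gate $k$ has a hit, and that $x$ lies in the set of Lemma~\ref{lem_hide}. The gates after $k$ are inactive. By Lemma~\ref{lem_probe}.a), so are the undisclosed walls of gate $k$. There are two cases.
\begin{itemize}
\item If $\mu_k(x)=0$, then also $\nabla\mu_k(x)=0$. The values and gradients of $E$ and $P$ at $x$ are then known by Lemma~\ref{lem_hide}.
\item If $\mu_k(x)>0$, then $\nu_k(x)=1$, and the wall that was hit first is at least $1$. So the entry $0$ in \eqref{hard} is inactive. All remaining entries contain $P$, and hence the value and gradient of $\Psi$ involve $E$ and $P$ only through $E+P$. This sum is known by Lemma~\ref{lem_hide}.
\end{itemize}
In both cases the answer is given by a formula in the data read or disclosed so far. After a hit, the simulator always answers by this formula, whether or not $x$ lies in the set of Lemma~\ref{lem_hide}. The unread secrets therefore remain uniform given the past, and Lemma~\ref{lem_probe}.b) applies to the good gates.

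Call a query, or the output, \emph{lucky} if $s_v\le6$ for a node whose secret is unread at the time the point is chosen. Distinct coordinate vectors are more than $1$ apart, so this has probability at most $1/d$ for each node. A lucky point thus occurs with probability at most $(N+1)2^{J+1}/d\le1/10$. If none occurs, the simulation agrees with the true run.

By Lemmas~\ref{lem_tree}.b) and~\ref{lem_inst}.b), a successful output has $s_k<1$ for the rightmost leaf. If the output is not lucky, the secret of that leaf has been read, so the pointer has passed all good leaves. At least $2^{J-1}T$ pairs have then been disclosed by probes. By Lemma~\ref{lem_probe}.b), this has probability at most $30N/(2^JT)\le3/20$. Adding the two probabilities gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_low}]
By Proposition~\ref{prop_cvx}, it suffices to obtain the second term for some admissible domain, with $\ell>0$. We then use whichever domain gives the larger bound. Let $B=c_1\eps/(\eps_0\ell)$.

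Suppose first that $R<40B$, so that $\ell R/\eps\lesssim1$. Since $\cT(\eps/\ell)\le\cT_*\max\{1,\eps/(\ell R)\}$, the second term is then $O(\cT_*)$, and Proposition~\ref{prop_cvx} covers it.

Otherwise, let $J$ be the largest integer with $20\cdot2^{J/2}B\le R$. Put $m=M/(10B)\ge1$ and
\[
T=\Big\lfloor\min\big\{(L/\ell)^{\frac q{q+2}},\ (Lm^2/\ell)^{\frac p{p+2}}\big\}\Big\rfloor,\qquad
a=\max\{T^{1/q},\,T^{1/p}/m\}.
\]
Then $Ta^2\le L/\ell$. Replace the instance \eqref{hard} by $(\eps B/\eps_0)\Psi(\cdot/B)$ on $BD$. By Lemma~\ref{lem_inst}.a) it satisfies \eqref{curv}, and its $\eps$-stationary points correspond to the $\eps_0$-stationary points of \eqref{hard}.

The points of the new domain have $l_p$ norm at most $5B(2^{J/2}+T^{1/p}/a)\le M$, and $l_q$ norm at most $5B(2^{J/2}+1)\le R$. The dimension used is $(J+1)d+T\lesssim(LR/\eps)^5$. Proposition~\ref{prop_ncvx} now gives
\[
N>2^JT/200\gtrsim(\ell R/\eps)^2\,\cT(\eps/\ell).\qedhere
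\]
\end{proof}

Theorems~\ref{thm_main} and~\ref{thm_low} determine the high-dimensional complexity in terms of $L,\ell,R,M$ and $\eps$, which are the parameters of \eqref{GLbound}. For $p\ge2$ the two bounds differ by a constant depending only on $q$. For $p<2$ they differ by at most a further factor $(\log2n)^{(2-p)/(2+p)}$.

\section{Concluding remarks}\label{sec_end}

We have shown that the cost of finding a stationary point of a nonconvex composite problem depends polynomially on the shape of its domain. For sparse domains and a small nonconvex component, this improves both the bound of Ghadimi and Lan and the later square-root bounds. The exponents we obtain are optimal, even for randomized algorithms.

Our results concern oracle complexity. Unlike the method of \cite{GL}, ours uses function values, and its selectors cost more than a proximal step. In particular, the selector for $p<2$ is an integral against a log-concave density, and we have not analyzed an approximate implementation. The lower bound is for the worst domain inside an $l_p$ ball, so a particular domain may be easier. We also leave open whether the logarithmic factor for $p<2$ can be removed.

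\end{document}
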